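# POCS is within a sharp factor 8 of the best left inverse under fine time quantization of highly oversampled unipolar LIF encoding

Claude

*Autonomous unpublished manuscript*

**Abstract.** A leaky integrate-and-fire (LIF) encoder describes a bandlimited signal by firing instants, which must eventually be rounded to a clock. Projection onto convex sets (POCS) is one of many decoders that are exact in the absence of rounding. We ask how much better the others can be in its presence. We consider periodic inputs, unipolar encoding, a fine clock of random phase and frequency, and all differentiable decoders that are exact on noise-free data. In the limit of high oversampling, the least achievable noise at each frequency is given by a partial energy of the minimum-phase spectral factor of the biased input, and a contraction algorithm attains it. In this limit, the gain over POCS in mean-squared error is less than 8 (9.03 dB) for every input and every leakage, and the constant 8 is sharp. The standard Moore–Penrose pseudo-inverse can be almost 8 times better than POCS, or arbitrarily worse. Without leakage, and on average over the initial state of the integrator, we prove a finite-rate version of the bound that depends only on the largest gap between firings. No such bound exists for bipolar encoding.

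**Index Terms:** integrate and fire, leakage, time quantization, POCS, left inverse, weighted pseudo-inverse, spectral factorization, minimum phase.

## I. Introduction

An integrate-and-fire encoder accumulates its input and emits a spike each time the accumulated value reaches a threshold. All of its output lies in the positions of the spikes, so its precision is limited by the clock that records them. Bandlimited inputs can be recovered from exact spike times by the iteration of Lazar and Tóth [2], adapted to leaky integration in [3], or by POCS [1], [4]. Under oversampling, these methods converge to different left inverses of one sampling operator. They agree on exact data and differ on rounded data.

Thao, Rzepka and Miśkowicz [1] identified the POCS limit as a weighted pseudo-inverse and tested it under time quantization. In their experiment it was about 0.1 dB better than Lazar's method and 4 to 5 dB better than the standard pseudo-inverse. They noted that this does not establish its optimality. A change of diagonal weights was thus worth several decibels, and one might expect arbitrarily large gains from weights fully adapted to an input of large dynamic range. This article addresses two questions:

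1. Is there an absolute ceiling on what a perfect-reconstruction decoder can gain over POCS?
2. Which feature of the input determines the available gain?

Timing errors have been studied before. Error estimates for specific decoders appear in [2], [5], [6], the noise shaping of POCS is discussed in [4], [7], and [8] gives worst-case guarantees under uncertain spike times and leakage. To our knowledge, none of these works bounds the distance between a given decoder and the best one. The best left inverse is characterized abstractly by generalized least squares [9], but that characterization does not say how much it gains.

Our results concern periodic inputs, the limit of fine quantization, and differentiable decoders that are exact on noise-free data. The contributions are as follows.

(a) For unipolar encoding at high oversampling, we obtain in closed form the noise spectra of the three left inverses of [1] and of the optimal one. We give an iteration that attains the optimum (Proposition 4).

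(b) In that regime, the gain over POCS is below 8, and 8 cannot be lowered. The ratio of the noise of the standard pseudo-inverse to that of POCS has infimum 1/8 and is unbounded above (Corollary 7).

(c) Without leakage, and on average over the initial state, the lower bound on the noise holds with no error term at every firing rate from the Nyquist rate upward. This gives a ceiling that is uniform over all positive inputs with a given largest gap below the Nyquist period (Proposition 8).

The main observation is that the intensity of the timing noise is the biased input itself, and is therefore bandlimited. This makes two classical tools available: the explicit solution of Toeplitz systems with Bernstein–Szegő weights [10], and the energy-delay property of minimum-phase sequences [11]. We reprove what we need of both.

Section II fixes the notation, and Section III reduces the comparison of decoders to a comparison of left inverses. Section IV derives the noise spectra, from which Section V extracts the ceiling and the extremal inputs. Section VI treats finite firing rates. Section VII removes the assumption of periodic firing for long windows and shows that the ceiling fails for bipolar encoding. Two discretization lemmas are proved in the Appendix.

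## II. Signal and system settings

### A. Signal space

The Nyquist period is 1, and all signals have period $T=2M+1\ge3$. We write

$$\langle u,v\rangle:=\int_0^T u\bar v\,dt,\qquad \mu(u):=\frac1T\int_0^T u\,dt,\qquad e_k(t):=\frac{e^{i\omega_kt}}{\sqrt T},\qquad \omega_k:=\frac{2\pi k}T .$$

The bandlimited space $\mathcal B$ is spanned by $(e_k)_{|k|\le M}$. We denote by $P$ the orthogonal projection onto $\mathcal B$ and by $\varphi$ its convolution kernel. Inputs are real, and real linear operators are extended to complex arguments by linearity. Vectors carry the Euclidean norm. For $u\in\mathcal B$, Bernstein's inequalities give $\|u'\|\le\pi\|u\|$ and $\|u'\|_\infty\le\pi\|u\|_\infty$.

### B. LIF system

The encoder has leakage $\alpha\ge0$, bias $c$ and threshold $\theta>0$. For an input $x\in\mathcal B$, let

$$f:=x+c.$$

Except in Section VII-B, the encoding is unipolar, with $f>\alpha\theta$. The firing instants $t_n$ satisfy

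$$\langle f,h_n\rangle=\theta,\qquad h_n(t):=e^{-\alpha(t_n-t)}1_{I_n}(t),\qquad I_n:=[t_{n-1},t_n). \tag{1}$$

Let $\Delta_n$ be the length of $I_n$ and $\tau_n$ its midpoint.

To set boundary effects aside, we first assume *periodic firing*: $t_{n+N}=t_n+T$, with indices read modulo $N$. Since $t_N$ depends continuously on $\theta$, this holds for each large $N$ with a suitable threshold $\theta\le T\|f\|_\infty/N$. When $\alpha=0$, it simply means that $\theta=T\mu(f)/N$. High oversampling refers to the limit $\theta\to0$.

### C. Known left inverses

The sampling operator is $Su:=(\langle u,h_n\rangle)_{1\le n\le N}$ for $u\in\mathcal B$, with adjoint $S^*w=P\sum_nw_nh_n$. We assume $N\ge T$. Then $S$ is injective, because a real $u$ with $Su=0$ has a zero inside every $I_n$, hence more than $2M$ zeros per period.

For a synthesis operator $Rw:=\sum_nw_nr_n$ with $\|I-RS\|<1$, and a sample vector $\boldsymbol\theta$, the iteration

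$$u^{(j+1)}=u^{(j)}+R\big(\boldsymbol\theta-Su^{(j)}\big) \tag{2}$$

converges to $(RS)^{-1}R\,\boldsymbol\theta$. The left inverses compared in [1] are:

- the POCS inverse $S_P^\dagger=(R_PS)^{-1}R_P$, where $r_n=Ph_n/\|h_n\|^2$;
- Lazar's inverse $\hat S_L=(R_LS)^{-1}R_L$, where $r_n=\varphi(\cdot-\tau_n)$;
- the standard pseudo-inverse $S_2^\dagger=(S^*S)^{-1}S^*$.

## III. Timing noise

### A. Exact decoders

A decoder receives an approximation $\mathbf s$ of $\mathbf t=(t_1,\dots,t_N)$ and sets $s_0:=s_N-T$. Define

$$\Phi_n(u,\mathbf s):=\int_{s_{n-1}}^{s_n}e^{-\alpha(s_n-t)}\big(u(t)+c\big)\,dt-\theta .$$

Then $\Phi(u,\mathbf s)=S_{\mathbf s}u-\boldsymbol\theta_{\mathbf s}$, where $S_{\mathbf s}$ and $\boldsymbol\theta_{\mathbf s}$ are the sampling operator and the sample vector built from $\mathbf s$. The derivative of $\Phi$ in $\mathbf s$ at $(x,\mathbf t)$ is the matrix $B$ given by

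$$(B\delta)_n=\big(f(t_n)-\alpha\theta\big)\delta_n-e^{-\alpha\Delta_n}f(t_{n-1})\,\delta_{n-1}. \tag{3}$$

An *exact decoder* is a map $\Psi$ into $\mathcal B$, differentiable at $\mathbf t$, such that $\Psi(\mathbf s)=u$ for all $(u,\mathbf s)$ near $(x,\mathbf t)$ with $\Phi(u,\mathbf s)=0$. No linearity is required of it.

**Proposition 1.** *Every exact decoder satisfies $\Psi'(\mathbf t)=-\hat SB$ for some left inverse $\hat S$ of $S$. Conversely, if $\hat S_{\mathbf s}$ is a left inverse of $S_{\mathbf s}$ that is continuous in $\mathbf s$, then $\Psi(\mathbf s):=\hat S_{\mathbf s}\boldsymbol\theta_{\mathbf s}$ is an exact decoder with $\Psi'(\mathbf t)=-\hat S_{\mathbf t}B$.*

*Proof:* Suppose that a real $w$ satisfies $B^Tw=0$ and $S^*w=0$. By (3), the entries of $w$ all have the same sign. Then $\langle S^*w,1\rangle=0$ forces $w=0$. So the map $(u,\delta)\mapsto Su+B\delta$ is onto, and its kernel is the tangent space of the manifold $\{\Phi=0\}$ at $(x,\mathbf t)$.

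By exactness, $u-\Psi'(\mathbf t)\delta$ vanishes on this kernel. It therefore equals $\hat S(Su+B\delta)$ for some linear $\hat S$, which proves the first claim. The second follows from the identity $\hat S_{\mathbf s}\boldsymbol\theta_{\mathbf s}=u-\hat S_{\mathbf s}\Phi(u,\mathbf s)$, valid for all $u\in\mathcal B$. ∎

Every left inverse $\hat S$ of $S$ arises in this way, with $\hat S_{\mathbf s}:=(\hat SS_{\mathbf s})^{-1}\hat S$.

### B. Time quantization

Rounding errors are customarily modeled as white noise [12]. A slight uncertainty in the clock justifies this here. Let the clock tick at the times $(j-\phi)/F$, $j\in\mathbb Z$, where $\phi$ is uniform on $[0,1)$ and $F=F_0\xi$. The variable $\xi\in[1,2]$ is independent of $\phi$ and has a fixed density, which may be very concentrated. Let $\mathbf t+\delta$ be the vector of instants rounded to the nearest tick, and $\sigma^2:=\mathbb E(F^{-2})/12$.

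**Proposition 2.** *For fixed $\mathbf t$, as $F_0\to\infty$, we have $|\delta_n|=O(\sigma)$ and $\mathbb E(\delta\delta^T)=\sigma^2(I+o(1))$.*

*Proof:* Clearly $|\delta_n|\le1/(2F)$. The Fourier series of the sawtooth function gives

$$\mathbb E(\delta_n\delta_m\,|\,F)=\frac1{F^2}\sum_{l\ge1}\frac{\cos\big(2\pi lF(t_n-t_m)\big)}{2\pi^2l^2}.$$

This is $1/(12F^2)$ when $n=m$. Otherwise its expectation is $o(F_0^{-2})$, by the Riemann–Lebesgue lemma applied to each term. ∎

We use only the conclusion of this proposition, so our results apply equally to small bounded white jitter.

### C. Noise spectrum

By Propositions 1 and 2, an exact decoder with left inverse $\hat S$ satisfies

$$\mathbb E\big|\langle\Psi(\mathbf t+\delta)-x,e_k\rangle\big|^2=\sigma^2\theta\,\nu_k(\hat S)+o(\sigma^2),\qquad \nu_k(\hat S):=\frac1\theta\big\|B^T\hat S^*e_k\big\|^2 .$$

Its mean-squared error (MSE) per unit time is $\sigma^2\theta\,\mathcal N(\hat S)+o(\sigma^2)$, where

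$$\mathcal N(\hat S):=\frac1T\sum_{|k|\le M}\nu_k(\hat S)=\frac{\|\hat SB\|_{\rm HS}^2}{\theta T}$$

and $\|\cdot\|_{\rm HS}$ is the Hilbert–Schmidt norm. Since $S^*\hat S^*=I$, these quantities are at least

$$\nu_k^\star:=\min\Big\{\tfrac1\theta\|B^Tw\|^2:\ S^*w=e_k\Big\},\qquad \mathcal N^\star:=\frac1T\sum_{|k|\le M}\nu_k^\star . \tag{4}$$

The least-norm minimizer in (4) depends linearly on the right-hand side of the constraint. One left inverse therefore attains all the $\nu_k^\star$ at once. The largest gain over POCS is thus $\mathcal N(S_P^\dagger)/\mathcal N^\star$.

## IV. Reconstruction by spectral factorization

### A. Minimum-phase factor

Since $f$ is a positive trigonometric polynomial, the Fejér–Riesz theorem [10] gives

$$f=|q|^2,\qquad q(t)=\sum_{j=0}^Mq_jz^j,\qquad z:=e^{i\omega_1t},$$

where the polynomial in $z$ has no zero in $|z|\le1$. In particular $|q_0|^2=\exp\mu(\log f)$. For $0\le m\le M$, let

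$$q_{[m]}:=\sum_{j\le m}q_jz^j,\qquad E_m:=\sum_{j\le m}|q_j|^2,\qquad D_m:=\mu\Big(\big|q_{[m]}'-q_{[m]}\,q'/q\big|^2\Big).$$

Primes denote derivatives in $t$. For $0\le k\le M$, define

$$g_k:=e_k\,\frac{q_{[M-k]}}q,\qquad g_{-k}:=\bar g_k .$$

**Proposition 3.** *Let $|k|\le M$ and $m:=M-|k|$. Then $Pg_k=e_k$, $fg_k\in\mathcal B$, and*

$$\langle fg_k,e_k\rangle=\int_0^Tf|g_k|^2=E_m,\qquad \int_0^Tf|g_k'|^2=\omega_k^2E_m+D_m . \tag{5}$$

*Proof:* By conjugation, assume $k\ge0$. The power series of $q_{[m]}/q-1$ contains only powers $z^j$ with $j>m$, so $Pg_k=e_k$. The function $fg_k=e_k\,\bar q\,q_{[m]}$ has frequency indices in $[k-M,k+m]\subset[-M,M]$. Hence

$$\langle fg_k,e_k\rangle=\langle fg_k,g_k\rangle=\mu\big(|q_{[m]}|^2\big)=E_m .$$

Finally, $qg_k'=e_k\big(i\omega_kq_{[m]}+q\,(q_{[m]}/q)'\big)$. The first term in parentheses contains only powers $j\le m$, and the second only powers $j>m$. The last identity follows by orthogonality. ∎

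### B. Contraction algorithm

Let $G_0:=e_0$. For $k\ne0$, the function $g_k$ has zero mean, and we let $G_k$ be the zero-mean primitive of $i\omega_kg_k$. Then

$$PG_k=e_k,\qquad \int_0^Tf|G_k'|^2=\omega_k^2E_{M-|k|}. \tag{6}$$

We propose to run (2) with the synthesis operator $R_q$ defined by the real functions

$$r_n(t):=\sum_{|k|\le M}\overline{G_k(\tau_n)}\,e_k(t),$$

and we write $\hat S_q:=(R_qS)^{-1}R_q$. Lazar's method is obtained by replacing $G_k$ with $e_k$.

The operator $R_q$ involves the unknown $f$, but one can use the POCS estimate of $f$ in its place. Indeed, the operator

$$Au:=P(u/f)$$

is positive definite on $\mathcal B$, and Proposition 3 shows that $g_k=(A^{-1}e_k)/f$. So $R_q$ depends continuously on $f$ and on the firing instants. By Proposition 1, the resulting two-pass decoder is exact and has the noise spectrum $\nu_k(\hat S_q)$.

### C. Noise spectra at high oversampling

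Fix $0<a\le b$. In this subsection, in Section VII-A and in the Appendix, the constants $C$, $\theta_0$ and those implied by $O(\cdot)$ depend only on $a$, $b$ and $\alpha$. In particular, they do not depend on $T$ or $k$.

**Proposition 4.** *Assume $a\le f\le b$, periodic firing and $\theta\le\theta_0$. Then $\|I-RS\|=O(\theta)$ for $R=R_P,R_L,R_q$. Moreover, with $m:=M-|k|$,*

$$\nu_k(S_P^\dagger),\ \ \nu_k(\hat S_L)\ =\ \omega_k^2\,\mu(f)+O(\theta), \tag{7}$$

$$\nu_k(S_2^\dagger)\ =\ \omega_k^2E_m+D_m+O(\theta), \tag{8}$$

$$\nu_k(\hat S_q),\ \ \nu_k^\star\ =\ \omega_k^2E_m+O(\theta). \tag{9}$$

*Proof:* Lemma 11 in the Appendix gives the contraction estimates and shows that

$$\nu_k(\hat S)=\int_0^Tf|W_k'|^2+O(\theta),$$

with $W_k=e_k$ for $S_P^\dagger$ and $\hat S_L$, $W_k=g_k$ for $S_2^\dagger$, and $W_k=G_k$ for $\hat S_q$. In view of (5), (6) and $\nu_k^\star\le\nu_k(\hat S_q)$, only the lower bound on $\nu_k^\star$ remains to be proved.

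Let $y:=fg_k\in\mathcal B$ and $d_n:=g_k(t_n)$. Integration by parts gives

$$(Sy')_n=y(t_n)-e^{-\alpha\Delta_n}y(t_{n-1})-\alpha\langle y,h_n\rangle .$$

Comparing with (3) and using (1), we obtain

$$Sy'=Bd+\epsilon,\qquad \epsilon_n:=\alpha\int_{I_n}\big(g_k(t_n)-g_k(t)\big)f(t)h_n(t)\,dt .$$

Let $w$ be a minimizer in (4). By (5),

$$i\omega_kE_m=\langle y',e_k\rangle=\langle Sy',w\rangle=\langle d,B^Tw\rangle+\langle\epsilon,w\rangle . \tag{10}$$

We may assume $\nu_k^\star\le\pi^2b$, since otherwise $\nu_k^\star\ge\omega_k^2E_m$ already. Lemma 12 then gives $\|w\|=O(\theta^{-1/2})$.

Since $g_k=(A^{-1}e_k)/f$ and $\|A^{-1}\|\le b$, both $\|g_k\|$ and $\|g_k'\|$ are $O(1)$. By (13) in the Appendix, $\Delta_n=O(\theta)$ and $\int_{I_n}f=\theta+O(\theta^2)$. So $|\epsilon_n|\le C\theta\int_{I_n}|g_k'|$, which gives $\|\epsilon\|=O(\theta^{3/2})$. The total variation of $|g_k|^2$ is at most $2\|g_k\|\|g_k'\|=O(1)$, so also

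$$\theta\|d\|^2=\int_0^Tf|g_k|^2+O(\theta)=E_m+O(\theta).$$

The Cauchy–Schwarz inequality in (10) now yields

$$|\omega_k|E_m\le\sqrt{\big(E_m+O(\theta)\big)\,\nu_k^\star}+O(\theta).$$

Squaring and dividing by $E_m\ge|q_0|^2\ge a$ completes the proof. ∎

The leakage appears in none of the leading terms. Equation (7) is also consistent with the near coincidence of the POCS and Lazar errors observed in [1].

Since $\mu(f)=E_M$, the comparison of (7) and (9) is simple. At frequency $\omega_k$, POCS incurs the whole energy of $q$, whereas the optimal decoder incurs only the energy of its first $M-|k|+1$ coefficients.

## V. Ceiling on the gain over POCS

### A. Upper bound

Let $\psi(s):=s^3-s$, so that $\sum_{|k|\le m}k^2=\psi(2m+1)/12$, and let

$$\beta:=\frac1T\sum_{|k|\le M}\omega_k^2=\frac{\pi^2}3\big(1-T^{-2}\big).$$

It is convenient to introduce a random index $J$ with $\Pr(J=j)=|q_j|^2/\mu(f)$. Summing (7)–(9) over $k$ gives $\mathcal N(S_P^\dagger)=\beta\mu(f)+O(\theta)$ and

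$$\frac{\mathcal N^\star}{\mathcal N(S_P^\dagger)}=\Gamma(f)+O(\theta),\qquad \frac{\mathcal N(S_2^\dagger)}{\mathcal N(S_P^\dagger)}=\Gamma_2(f)+O(\theta), \tag{11}$$

where

$$\Gamma(f):=\frac{\mathbb E\,\psi(T-2J)}{\psi(T)},\qquad \Gamma_2(f):=\Gamma(f)+\frac{2}{\beta\mu(f)T}\sum_{m=0}^{M-1}D_m .$$

Here we used $D_M=0$.

**Proposition 5.** *For every positive $f\in\mathcal B$:*

*(i) $\dfrac18<\dfrac{T+3}{8T}\le\Gamma(f)\le1$, and $\Gamma(f)=1$ if and only if $f$ is constant;*

*(ii) $\Gamma(f)\ge\exp\big(\mu(\log f)\big)/\mu(f)$;*

*(iii) $E_{M-|k|}\ge\mu(f)/2$ whenever $|\omega_k|\le\pi/2$.*

*Proof:* Let $\tilde q:=z^M\bar q$ be the reversed polynomial. The ratio $\tilde q/q$ is analytic in $|z|\le1$ and has modulus 1 on $|z|=1$. The first $m+1$ coefficients of $\tilde q$ are those of $(\tilde q/q)\,q_{[m]}$, whose total energy is $E_m$. This gives the energy-delay inequality

$$\Pr(M-J\le m)\le\Pr(J\le m),\qquad 0\le m\le M. \tag{12}$$

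It follows that $\mathbb EJ\le M/2$. As $\psi$ is convex and increasing on $[1,\infty)$, Jensen's inequality gives

$$\Gamma(f)\ge\frac{\psi(T-M)}{\psi(T)}=\frac{T+3}{8T}.$$

Also $\Gamma(f)\le1$, with equality exactly when $J=0$ almost surely. This proves (i).

Keeping only the term $J=0$ proves (ii). In (iii), $m:=M-|k|\ge M/2$, so (12) gives $\Pr(J\le m)\ge\Pr(J>m)$. ∎

So at high oversampling, POCS is optimal only for constant inputs. By (ii), the gain is at most the ratio of the arithmetic and geometric means of $f$, which is small under mild modulation. By (iii), at most a factor 2 can be gained at any frequency in the lower half of the band.

### B. Extremal inputs

**Proposition 6.** *Fix $0<r<1$, and let $f(t):=|1+re^{i\omega_lt}|^{2p}$ with $p$ a positive integer and $l:=\lfloor M/p\rfloor$. As $T\to\infty$ and then $p\to\infty$, both $\Gamma(f)$ and $\Gamma_2(f)$ tend to $(1+r)^{-3}$.*

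*Proof:* Here $q=(1+rz^l)^p$. So $J=lX$, where $\Pr(X=j)$ is proportional to $b_j^2$, and $(b_j)$ is the binomial distribution with parameters $p$ and $s:=r/(1+r)$. Since $\sum_jb_j^2\ge1/(p+1)$, Hoeffding's inequality gives

$$\Pr\big(|X/p-s|>\eta\big)\le2(p+1)e^{-2p\eta^2},\qquad\eta>0.$$

Hence $2J/T\to s$ in probability, and $\Gamma(f)\to(1-s)^3=(1+r)^{-3}$.

The expression $q_{[m]}'-q_{[m]}q'/q$ only changes sign when $q_{[m]}$ is replaced by $q-q_{[m]}$. Moreover, $|q'/q|\le\pi r/(1-r)$. Applying Bernstein's inequality to both forms gives

$$D_m\le\frac{\pi^2\mu(f)}{(1-r)^2}\,\min\big\{\Pr(J\le m),\Pr(J>m)\big\}.$$

For any integer $j_0$, the sum of these minima over $m$ is at most

$$\sum_{m<j_0}\Pr(J\le m)+\sum_{m\ge j_0}\Pr(J>m)=\mathbb E|J-j_0| .$$

With $j_0:=\lfloor sT/2\rfloor$, we have $\mathbb E|J-j_0|/T\to0$. Thus $\Gamma_2(f)-\Gamma(f)\to0$. ∎

These inputs are trains of pulses over a low floor. Approaching the ceiling therefore takes a large dynamic range, as Proposition 5(ii) requires.

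### C. Standard pseudo-inverse

Consider a biased tone $f(t)=|1+re^{i\omega_lt}|^2$, with $0<r<1$ and $1\le l\le M$, and let $\gamma:=\omega_l/\pi$. Then $D_m=\mu(|q'/q|^2)=\omega_l^2r^2/(1-r^2)$ for $m<l$, and $D_m=0$ otherwise. Hence

$$\Gamma(f)=\frac{1+r^2\,\psi(T-2l)/\psi(T)}{1+r^2},\qquad \Gamma_2(f)=\Gamma(f)+\frac{3\gamma^3r^2}{(1-T^{-2})(1-r^4)} .$$

In particular, $\Gamma_2(f)\to\infty$ as $r\to1$. Table I evaluates these formulas for $T\to\infty$.

*Table I. MSE relative to POCS for a biased tone at high oversampling.*

| $r$ | amplitude/bias | $\gamma$ | optimal inverse | standard pseudo-inverse |
|---|---|---|---|---|
| 0.5 | 0.80 | 1/4 | −0.53 dB | −0.47 dB |
| 0.5 | 0.80 | 1 | −0.97 dB | +2.04 dB |
| 0.7 | 0.94 | 1/4 | −0.92 dB | −0.76 dB |
| 0.7 | 0.94 | 1 | −1.73 dB | +4.16 dB |

A loss of the size measured in [1] thus occurs for a fast tone that brings $f$ close to zero. For the slower tones, the ranking of the two pseudo-inverses is reversed.

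Combining (11), Proposition 5(i), Proposition 6 with $r\to1$, and the tone example, we obtain the main result.

**Corollary 7.** *Let $\alpha\ge0$ and let $f\in\mathcal B$ be positive. As $\theta\to0$ along periodic firing sequences,*

$$1\le\lim\frac{\mathcal N(S_P^\dagger)}{\mathcal N^\star}<8 .$$

*For each $\alpha$, the supremum of this limit over $T$ and $f$ is 8. Over the same inputs, $\lim\mathcal N(S_2^\dagger)/\mathcal N(S_P^\dagger)$ has infimum $1/8$ and is unbounded above.*

## VI. Leakage-free encoding at finite rates

The error terms of Proposition 4 depend on the dynamic range of $f$. This leaves open the possibility of large gains at a fixed firing rate, for instance when spikes fall where $f$ almost vanishes. Without leakage, we can exclude this on average over the initial state of the integrator.

Let $\alpha=0$ and $\theta=T\mu(f)/N$. A uniformly distributed initial state produces the instants defined by

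$$\int_0^{t_n}f\,dt=(n+\zeta)\theta,\qquad \zeta\text{ uniform on }[0,1).$$

Let $\Delta$ be the supremum of $\Delta_n$ over $n$ and $\zeta$.

**Proposition 8.** *Let $\alpha=0$ and let $f\in\mathcal B$ be positive.*

*(i) For every $N\ge T$ and $|k|\le M$, we have $\mathbb E_\zeta\,\nu_k^\star\ge\omega_k^2E_{M-|k|}$.*

*(ii) If $\Delta<1$, then*

$$\mathbb E_\zeta\,\mathcal N(S_P^\dagger)\le8\left(\frac{1+5\Delta+8\Delta^2}{1-\Delta^2}\right)^2\mathbb E_\zeta\,\mathcal N^\star .$$

*Proof:* A change of variables shows that, for every continuous periodic $u$,

$$\mathbb E_\zeta\sum_{n=1}^Nu(t_n)=\frac1\theta\int_0^Tuf\,dt .$$

(i) When $\alpha=0$, identity (10) holds at every rate with $\epsilon=0$. Hence $\nu_k^\star\ge\omega_k^2E_m^2/(\theta\|d\|^2)$. By the averaging formula and (5), $\mathbb E_\zeta(\theta\|d\|^2)=E_m$. Jensen's inequality concludes, as in the modified Cramér–Rao bound [13].

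(ii) By (i) and Proposition 5(i), $\mathbb E_\zeta\,\mathcal N^\star\ge\beta\mu(f)/8$. It remains to bound the noise of POCS.

Let $\Pi$ replace a function by its mean on each $I_n$, so that $R_PS=P\Pi$ on $\mathcal B$. As in [14], the Wirtinger and Bernstein inequalities give $\|u-\Pi u\|\le\Delta\|u\|$ for $u\in\mathcal B$. The self-adjoint operator $R_PS$ therefore has its spectrum in $[1-\Delta^2,1]$.

The $n$th column of $R_PB$ is

$$c_n:=f(t_n)\,P\big(1_{I_n}/\Delta_n-1_{I_{n+1}}/\Delta_{n+1}\big).$$

The means of $e^{-i\omega_kt}$ on $I_n$ and $I_{n+1}$ differ by at most $|\omega_k|(\tau_{n+1}-\tau_n)$. So $\|c_n\|^2\le\beta f(t_n)^2(\tau_{n+1}-\tau_n)^2$.

Define $\ell_\pm(t)\le\Delta$ by $\int_t^{t+\ell_+}f=\int_{t-\ell_-}^tf=\theta$, and let $\ell:=(\ell_++\ell_-)/2$. Then $\tau_{n+1}-\tau_n=\ell(t_n)$, and the averaging formula gives

$$\mathbb E_\zeta\,\mathcal N(S_P^\dagger)\le\frac{\beta}{(1-\Delta^2)^2\,T}\,\big\|f^{3/2}\ell/\theta\big\|^2 .$$

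To bound this norm, let $q_c(t):=e^{-i\omega_Mt/2}q(t)$. It has modulus $\sqrt f$ and frequencies in $[-\pi/2,\pi/2]$. The function $\chi(t):=|q_c'(t)|+\int_t^{t+\Delta}|q_c''|$ therefore satisfies

$$\|\chi\|\le\Big(\frac\pi2+\frac{\pi^2}4\Delta\Big)\big\|\sqrt f\big\|,\qquad \sqrt{f(t+s)}\ge\sqrt{f(t)}-s\chi(t)\quad(0\le s\le\Delta).$$

With $\eta:=\ell_+\chi/\sqrt f$, it follows that

$$\theta\ \ge\ f\ell_+\int_0^1(1-\eta s)_+^2\,ds\ \ge\ \frac{f\ell_+}{1+3\eta}.$$

For the last step, the integral is $1/(3\eta)$ when $\eta\ge1$. When $\eta\le1$, its product with $1+3\eta$ is $1+\eta(2-\frac83\eta+\eta^2)\ge1$.

Thus $f^{3/2}\ell_+/\theta\le\sqrt f+3\Delta\chi$, whose norm is at most $(1+5\Delta+8\Delta^2)\|\sqrt f\|$. The same norm bound holds for $\ell_-$ by symmetry, and hence for $\ell$. Since $\|\sqrt f\|^2=T\mu(f)$, (ii) follows. ∎

The constant in (ii) depends on neither the length nor the dynamic range of the input, and it tends to the sharp value 8 as $\Delta\to0$.

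## VII. Other sampling situations

### A. Non-periodic firing

Now let the threshold and the initial state be arbitrary. Let $t_0<\dots<t_N$ be the firing instants in $[0,T)$, all of which are rounded. The operator $S$ is built from the $N$ complete intervals, and the matrix $B$ of (3) has $N+1$ columns. As $B$ is onto, Section III applies unchanged.

**Proposition 9.** *In this situation, for $a\le f\le b$ and $\theta\le\theta_0$, formulas (7)–(9) hold with $O(\theta)$ replaced by $O\big(\theta+(\log T)^2/(\theta T)\big)$.*

*Proof:* Treat the uncovered interval $[t_N,t_0+T)$, of length $O(\theta)$, as one more interval, with weight $w_0=w_{N+1}:=0$. Then (14) in the Appendix holds for $0\le n\le N$. The proofs of Lemma 12 and of the lower bound on $\nu_k^\star$ carry over, the end terms of $\theta\|d\|^2$ being $O(\theta)$.

In the proof of Lemma 11, we have $\|W^\sharp\|_\infty=O(\|v\|)$. Since $\|Pu\|\le\int_0^T|u|$ for every $u$, the uncovered interval changes $S^*w$ by $O(\theta)\|v\|$. Omitting it and $I_N$ changes $\int f|W'|^2$ by $O(\theta)\|v\|^2$. The two end entries of $B^Tw$ are $O(|W(0)|+\theta\|v\|)$. The additional error in $\nu_k$ is therefore $O(\theta+|W_k(0)|^2/\theta)$, where $W_k$ is $e_k$, $g_k$ or $G_k$.

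We have $|e_k|=T^{-1/2}$. The Lebesgue-constant bound for partial Fourier sums gives $\|g_k\|_\infty=O(T^{-1/2}\log T)$. Bohr's inequality [15] states that $\|u\|_\infty\le\frac12\|u'\|_\infty$ for a smooth periodic $u$ with no frequency in $(-\pi,\pi)$. Applied to $G_k-e_k$, it gives the same estimate for $G_k$. ∎

The ceiling thus persists when $\theta\to0$ and $\theta T/(\log T)^2\to\infty$. It remains sharp, because the inputs of Proposition 6 have bounds $a$ and $b$ that do not depend on $T$.

### B. Bipolar encoding

In bipolar encoding without leakage or bias, the encoder fires when the integral of $x$ since the last firing reaches $\pm\theta$. The matrix $B$ is still given by (3), with $f=x$ and $\alpha=0$. The firing density now follows $|x|$, which is not bandlimited, and the ceiling disappears.

**Proposition 10.** *Let $\alpha=c=t_0=0$, $x(t)=\cos\omega_Mt$ and $\theta=1/\big(\omega_M(K+\frac12)\big)$, where $K$ is a large integer and $T\ge K^3$. Then $\mathcal N(S_P^\dagger)/\mathcal N^\star\ge c_0\log K$ for an absolute constant $c_0>0$.*

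*Proof:* Let $T_0:=T/(2M)$. In $(0,T_0]$, the encoder fires at $2K$ instants $s_i$, at which $\int_0^tx$ equals $\theta,2\theta,\dots,K\theta,(K-1)\theta,\dots,0$. These instants repeat with period $T_0$. All gaps are at least $\theta$, and they are at most $1/2$ for large $K$. At the level $l\theta$, we have $x^2=1-l^2/(K+\frac12)^2$. Therefore

$$\Lambda:=\sum_ix(s_i)^{-2}\ge\tfrac12K\log K .$$

For $|k|<M$ and $|l|\le M$, the sum $T_0\sum_{j=0}^{2M-1}(e_k\bar e_l)(s+jT_0)$ equals 1 if $l=k$ and 0 otherwise. So for $|k|<M$, the increments

$$w_{n+1}-w_n:=\frac{i\omega_kT_0\,e_k(t_n)}{\Lambda\,x(t_n)^2}$$

sum to zero, and they define a step function $H=\sum_nw_n1_{I_n}$ with $PH'=e_k'$. Choose the additive constant so that $S^*w=PH=e_k$. Then $\|B^Tw\|^2=\omega_k^2T_0/\Lambda$, and hence $\nu_k^\star=O(1/\log K)$.

For $k=\pm M$, use the POCS weights. They are the interval means of $(R_PS)^{-1}e_k$, which has norm at most $4/3$. So $\|w\|^2\le2/\theta$, and $\nu_{\pm M}^\star=O(K^2)$ because $\|B\|\le2$. As $T\ge K^3$, we obtain $\mathcal N^\star=O(1/\log K)$.

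On the other hand, $\|R_PS\|\le1$ gives $\theta T\,\mathcal N(S_P^\dagger)\ge\sum_n\|c_n\|^2$, with $c_n$ as in the proof of Proposition 8. The means of $\sin\omega_k(t-t_n)$ on $I_n$ and $I_{n+1}$ differ by at least $2|\omega_k|\theta/\pi$. So $\|c_n\|^2\ge4\beta\theta^2x(t_n)^2/\pi^2$. Since $\sum_nx(t_n)^2$ is of order $T/\theta$, the noise $\mathcal N(S_P^\dagger)$ is bounded below by a positive absolute constant. ∎

### C. Future research

We have proved the finite-rate bound of Proposition 8 only for $\alpha=0$. With leakage, we have no exact counterpart of its averaging formula.

Our lower bounds also do not cover decoders that are biased toward a prior on the input, or that exploit the hard boundaries of the quantization cells. Consistent reconstruction, which is of the latter type, is known to outperform linear decoding at high oversampling in amplitude quantization [16]. Its comparison with POCS under time quantization is a separate question.

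## VIII. Conclusion

For unipolar LIF encoding under fine time quantization and high oversampling, the room for improving on POCS by an exact differentiable decoder is determined by the minimum-phase factor of the biased input. A second decoding pass built on this factor collects the whole available gain. That gain stays below $8=2^3$ for two reasons. The mean frequency of a minimum-phase factor lies in the lower half of the band, and first-order shaped noise accumulates as the cube of the bandwidth. Pulse-like inputs approach the bound, and on them the standard pseudo-inverse approaches it as well. The advantage of POCS over the standard pseudo-inverse therefore lies in its guarantee: POCS is within a factor 8 of the optimum on every unipolar input, whereas the standard pseudo-inverse has no such bound.

## Appendix

### A. Preliminary

Assume $a\le f\le b$ and $\theta\le\theta_0$, with $\theta_0$ small enough. From (1) and $|f'|\le\pi b$,

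$$\frac\theta b\le\Delta_n\le\frac{2\theta}a,\qquad \Delta_nf(t)=\theta+O(\theta^2)\quad\text{for }t\in I_{n-1}\cup I_n\cup I_{n+1}. \tag{13}$$

In particular, $\Delta_{n+1}-\Delta_n=O(\theta^2)$ and $e^{-\alpha\Delta_{n+1}}f(t_n)=f(t_n)-\alpha\theta+O(\theta^2)$. Transposing (3) then gives

$$(B^Tw)_n=\big(f(t_n)-\alpha\theta\big)(w_n-w_{n+1})+O(\theta^2)|w_{n+1}|. \tag{14}$$

For a smooth periodic $W$, let

$$W^\sharp(t):=\max_{|s-t|\le1}\big(|W|+|W'|+|W''|\big)(s).$$

Sobolev's inequality on $[t-1,t+1]$ gives $W^\sharp(t)^2\le C\int_{t-1}^{t+1}\sum_{j\le3}|W^{(j)}|^2$. So both $\|W^\sharp\|$ and $\|W^\sharp\|_\infty$ are at most $C\sum_{j\le3}\|W^{(j)}\|$.

If a positive weight $\varrho$ on $I_n$ satisfies $\sup\varrho/\inf\varrho=1+O(\theta)$, its centroid is $\tau_n+O(\theta^2)$. By Taylor's formula,

$$\frac{\int_{I_n}W\varrho}{\int_{I_n}\varrho}=W(\tau_n)+O(\theta^2)\,W^\sharp(t),\qquad t\in I_{n-1}\cup I_n. \tag{15}$$

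### B. Noise of the four left inverses

**Lemma 11.** *We have $\|I-RS\|=O(\theta)$ for $R=R_P,R_L,R_q$, and*

$$\nu_k(\hat S)=\int_0^Tf|W_k'|^2+O(\theta),$$

*where $W_k=e_k,\,e_k,\,g_k,\,G_k$ for $\hat S=S_P^\dagger,\,\hat S_L,\,S_2^\dagger,\,\hat S_q$ respectively.*

*Proof:* Define a linear map $L$ on $\mathcal B$ by $Le_k:=W_k$, so that $PL=I$. For $v\in\mathcal B$, write $W:=Lv$.

We first check that $\sum_{j\le3}\|W^{(j)}\|\le C\|v\|$. For the first two inverses, $W=v$. For the third, $W=(A^{-1}v)/f$, where $\|A^{-1}\|\le b$ and the first three derivatives of $1/f$ are bounded. For the fourth, $W'=(A^{-1}v')/f$, and $\|W-v\|\le\|W'\|/\pi$ because $W-v=(I-P)W$. In all cases, Bernstein's inequality gives the bound.

Next, each inverse has the form $(RS)^{-1}R$, where $w:=R^*v$ satisfies

$$w_n=\lambda_nW(\tau_n)+O(\theta^2)\,W^\sharp(t),\qquad t\in I_{n-1}\cup I_n, \tag{16}$$

with $\lambda_n=1+O(\theta)$ and $\lambda_{n+1}-\lambda_n=O(\theta^2)$. Indeed:

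- For $R_L$ and $R_q$, $w_n=W(\tau_n)$ exactly.
- For $R_P$, apply (15) with $\varrho=h_n$, and take $\lambda_n=\int h_n/\int h_n^2=2/(1+e^{-\alpha\Delta_n})$.
- For $S_2^\dagger$, take $R:=\theta^{-1}A^{-1}S^*$. Then $w_n=\langle fW,h_n\rangle/\theta$. Apply (15) with $\varrho=fh_n$, whose integral is $\theta$.

By (16), $w_nh_n(t)=W(t)+O(\theta)W^\sharp(t)$ on $I_n$. Applying $P$ gives $\|S^*R^*v-v\|=O(\theta)\|v\|$, which proves the first claim.

By (13) and (16), $w_{n+1}-w_n=\Delta_nW'(t)+O(\theta^2)W^\sharp(t)$ for $t\in I_n$. With (14), this gives

$$(B^Tw)_n=-\theta\,W'(t)+O(\theta^2)\,W^\sharp(t),\qquad t\in I_n .$$

Take the squared modulus, multiply by $1/(\theta\Delta_n)=(f(t)+O(\theta))/\theta^2$, integrate over $I_n$ and sum over $n$. The result is

$$\frac1\theta\|B^TR^*v\|^2=\int_0^Tf\,|(Lv)'|^2+O(\theta)\|v\|^2 .$$

Finally, $\hat S^*e_k=R^*v$ with $v:=(S^*R^*)^{-1}e_k$, and $\|v-e_k\|=O(\theta)$. This proves the second claim. ∎

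### C. A bound on the weights

**Lemma 12.** *For every $w\in\mathbb C^N$,*

$$\sqrt\theta\,\|w\|\le C\big(\|S^*w\|+\|B^Tw\|/\sqrt\theta\big).$$

*Proof:* Let $\kappa:=\sqrt\theta\|w\|$ and $H:=\sum_nw_nh_n$. Let $Z$ be the periodic piecewise linear function with $Z(\tau_n)=w_n$. By (13) and (14),

$$\kappa\le C\|H\|,\qquad \|H-Z\|\le C\theta\big(\kappa+\|Z'\|\big),\qquad \|Z'\|\le C\big(\|B^Tw\|/\sqrt\theta+\theta\kappa\big).$$

Since $PH=S^*w$ and $\|(I-P)Z\|\le\|Z'\|/\pi$,

$$\|H\|\le\|S^*w\|+\|Z'\|/\pi+\|H-Z\| .$$

Combining these inequalities gives $\kappa\le C\big(\|S^*w\|+\|B^Tw\|/\sqrt\theta\big)+C\theta\kappa$. For small $\theta$, the last term is absorbed by the left-hand side. ∎
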